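\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\allowdisplaybreaks

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\miss}{\mathcal{M}}
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Properties of Skewed Cache Requests:\\ LRU Misses Decrease with the Zipf Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A cache is expected to miss less often when requests concentrate on fewer items. For the least-recently-used (LRU) policy this is false if concentration is measured by entropy or by majorization. Vanichpun and Makowski conjectured in 2004 that it is true for Zipf laws: for every cache size and number of items, the miss ratio decreases in the Zipf exponent. We prove the conjecture. More generally, the miss ratio falls whenever the ratios between popularities are widened. This remains true for bursty request streams whose inter-request times have increasing generalized failure rate, and can fail for other streams. We also determine exactly when a second conjecture of the same authors holds, that for small exponents the misses of a cache are less skewed than its requests. For LRU the boundary is asymptotically a cache holding a fraction $1-1/e$ of the items.
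\end{abstract}

\section{Introduction}

Caching works because some items are requested more often than others. Suppose a cache holds $M$ out of $N$ items, and requests are drawn independently from a distribution $p$. The LRU policy keeps the $M$ distinct items requested most recently, and its miss ratio is the stationary probability that a request is not among them. The standard model for $p$ is the Zipf law $p_i \propto i^{-\alpha}$ \citep{breslau1999web}, and a workload with larger $\alpha$ is routinely regarded as easier to cache.

Exact formulas for the LRU miss ratio are classical \citep{king1971analysis,flajolet1992birthday}, as are its asymptotics for large caches \citep{fagin1977asymptotic,jelenkovic1999asymptotic}. Its dependence on skew is less well understood. \citet{fill1996distribution} conjectured, in the equivalent language of move-to-front lists, that it decreases under majorization. \citet{hildebrand1999conjecture} disproved this. \citet{vanichpun2004comparing} proved the majorization statement for a class of policies including random replacement, and gave counterexamples for LRU. They conjectured that the LRU miss ratio is nevertheless strictly decreasing in the Zipf exponent for all $M<N$, supported by simulations and by an asymptotic analysis at large exponents (see also \citet{makowski2005comparing}). The closest result we know is due to \citet{long2026radial}, who proved that the miss ratio decreases along line segments starting at the uniform distribution. For $N\geq 3$ the Zipf laws do not lie along such a segment. For related policies, monotonicity in $\alpha$ is still checked by simulation \citep{wang2026ttl}.

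Our approach comes from a study of a different quantity. \citet{ji2021properties} observe that lower entropy does not imply fewer distinct states in a sample on average, but that descending entropy does reduce this number. Descent keeps the order of the probability masses and spreads them apart. Their argument passes through a sum that mixes old and new probabilities, and compares it with each side using a vector that changes sign once. The Zipf family is also traced by descent on entropy, with multiplicative steps, and these steps widen every ratio between masses. We break such a change into elementary steps. In each of them the request probabilities and the cache occupancies both change with a single sign crossing, so the mixed-sum argument applies.

This gives a short proof of the conjecture, and of monotonicity under any widening of ratios (Theorem~\ref{thm:main}). The theorem contains Long's result, and also covers hashed LRU caches and a form of LRU-$K$. We then consider the stream of misses. \citet{vanichpun2004output} showed that under LRU and CLIMB its distribution need not be majorized by $p$ when $\alpha$ is large, and conjectured that it is when $\alpha$ is small. For both policies we find the exact set of pairs $(M,N)$ for which this is true (Theorem~\ref{thm:small}). Finally we allow correlation in time. If $h$ is the hazard rate of the inter-request times, monotonicity holds when $xh(x)$ is non-decreasing, and for regular laws it requires $x^2h(x)$ to be non-decreasing (Theorems~\ref{thm:igfr} and~\ref{thm:necessary}). We do not close the gap between these two conditions, and we do not settle whether the miss ratio of CLIMB is monotone in $\alpha$.

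\section{Independent request case}\label{s:irm}

Fix $1\leq M<N$. Let $z\in(0,\infty)^N$ be a vector of masses, and let requests be independent with probabilities $p_i = z_i/\sum_j z_j$. For a given policy, let $m_i(z)$ be the stationary probability that item $i$ is absent from the cache. The next request is independent of the cache contents, so the miss ratio is
\begin{align}
\miss(z) \triangleq \sum_i p_i\, m_i(z). \label{eq:miss}
\end{align}
We call $z$ \emph{sorted} if $z_1\geq\dots\geq z_N$. A distribution $p$ \emph{majorizes} $q$ if, for each $k$, the $k$ largest entries of $p$ have at least the sum of the $k$ largest entries of $q$. Logarithms are natural, and a tilde marks quantities computed from $\tilde z$.

\begin{definition}
Let $z$ and $\tilde z$ be sorted. Then $\tilde z$ \emph{widens} $z$ if $\tilde z_k/\tilde z_{k+1}\geq z_k/z_{k+1}$ for all $k<N$. An \emph{elementary step at $k$}, where $1\leq k<N$, multiplies $z_1,\dots,z_k$ by a common factor $c>1$ and leaves the other masses unchanged.
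\end{definition}

This is the likelihood ratio order on ranks. Its relation to majorization is classical \citep[Chapter 5]{marshall2011inequalities}.

\begin{corollary}\label{cor:steps}
\textbf{Up to scale, every widening is a sequence of elementary steps, and it increases $p$ in majorization.}
\end{corollary}

A step at $k$ keeps the vector sorted, multiplies $z_k/z_{k+1}$ by $c$, and changes no other consecutive ratio. So the ratios can be raised to their new values one at a time. In such a step, $\tilde p_i-p_i$ is positive for $i\leq k$, negative for $i>k$, and sums to 0. Hence all its partial sums are non-negative. \done

\begin{corollary}\label{cor:descent}
\textbf{Multiplicative descent on entropy widens ratios, and raises the exponent of a Zipf law.}
\end{corollary}

The entropy $\ent(z)=-\sum_i p_i\log p_i$ has gradient $\partial\ent/\partial z_k=-(\log p_k+\ent)/\sum_j z_j$. A step with learning rate $\eta>0$ therefore gives
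\begin{align}
\tilde z_k = z_k\exp\Big(-\eta\frac{\partial\ent}{\partial z_k}\Big)\ \propto\ z_k^{\gamma},
\qquad \gamma=1+\frac{\eta}{\sum_j z_j}>1.
\end{align}
Each ratio $z_k/z_{k+1}\geq1$ is raised to the power $\gamma$, and a Zipf exponent $\alpha>0$ becomes $\gamma\alpha$. \done

We need only four properties of the policy. The last is the analogue of the gross substitutes condition in economics.

\begin{definition}\label{def:subst}
A policy is \emph{substitutive} if, on all of $(0,\infty)^N$:
\begin{enumerate}
\item[(a)] $m(cz)=m(z)$ for every $c>0$;
\item[(b)] permuting the entries of $z$ permutes the entries of $m(z)$ in the same way;
\item[(c)] $\sum_i m_i(z)$ does not depend on $z$;
\item[(d)] $m_i(z)$ is non-decreasing in $z_j$ for every $j\neq i$.
\end{enumerate}
\end{definition}

Besides LRU we consider two variants. By \emph{LRU-$K$} we mean the policy that holds the $M$ items whose $K$-th most recent request is latest. This is the ranking of \citet{oneil1993lruk}, used for admission as well as eviction. In a \emph{hashed cache}, items are assigned in an i.i.d.\ manner to finitely many LRU caches of fixed sizes, and $m_i$ is averaged over the assignment.

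\begin{corollary}\label{cor:lru}
\textbf{LRU, LRU-$K$ and hashed caches are substitutive.}
\end{corollary}

We use the standard Poisson embedding, as in \citet{fill1996distribution}: item $i$ is requested at the points of a Poisson process of rate $z_i$, independently of the other items. The times since the last requests are the \emph{ages} $A_i=Y_i/z_i$, where the $Y_i$ are i.i.d.\ exponential with mean 1. LRU holds the $M$ items of smallest age. Let $T_i$ be the $M$-th smallest of $(A_j)_{j\neq i}$. Then
\begin{align}
m_i(z)=\prob(Y_i>z_iT_i). \label{eq:ages}
\end{align}
Properties (a) and (b) are immediate, and $\sum_i m_i=N-M$. With $Y$ fixed, raising $z_j$ can only lower $T_i$, which gives (d). For LRU-$K$ the same argument applies with $Y_i$ a sum of $K$ independent exponentials. For a hashed cache, (a), (c) and (d) hold for each assignment, and (b) holds after averaging. \done

\begin{corollary}\label{cor:order}
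\textbf{More popular items are absent less often.}
For a substitutive policy, $z_i\geq z_j$ implies $m_i\leq m_j$. For LRU and LRU-$K$, $z_i>z_j$ implies $m_i<m_j$.
\end{corollary}

Lower $z_i$ to the value $z_j$, so that $m_i=m_j$ by (b). Now restore $z_i$. By (d), no $m_l$ with $l\neq i$ decreases, so by (c), $m_i$ does not increase. For LRU and LRU-$K$ it strictly decreases by \eqref{eq:ages}, because $Y_i$ has a positive density on $(0,\infty)$ and is independent of $T_i$. \done

\begin{corollary}\label{cor:cross}
\textbf{In an elementary step, the change in absence probabilities crosses zero once.}
For a substitutive policy and a step at $k$, we have $\tilde m_i\leq m_i$ for $i\leq k$ and $\tilde m_i\geq m_i$ for $i>k$.
\end{corollary}

For $i>k$, the step only raises masses of other items, and (d) applies. By (a), the step has the same effect as dividing $z_{k+1},\dots,z_N$ by $c$. For $i\leq k$ this only lowers masses of other items, and (d) applies again. \done

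\begin{theorem}\label{thm:main}
\textbf{Widening ratios lowers the miss ratio.}
If $\tilde z$ widens $z$, then $\miss(\tilde z)\leq\miss(z)$ for every substitutive policy. For LRU and LRU-$K$ the inequality is strict unless $\tilde p=p$.
\end{theorem}

By Corollary~\ref{cor:steps} and (a), it suffices to treat one elementary step at $k$. Adding and subtracting the mixed sum $\sum_i p_i\tilde m_i$, and using $\sum_i(\tilde p_i-p_i)=0$:
\begin{align}
\miss(z)-\miss(\tilde z)
= \overbrace{\sum_i p_i\,(m_i-\tilde m_i)}^{\text{change in the cache}}
+ \overbrace{\sum_i (1-\tilde m_i)(\tilde p_i-p_i)}^{\text{change in the requests}}.
\end{align}
Both $m-\tilde m$ and $\tilde p-p$ sum to 0, are non-negative up to index $k$, and are non-positive after it. For the former this is (c) and Corollary~\ref{cor:cross}. The weights $p_i$ and $1-\tilde m_i$ are non-increasing in $i$, the latter by Corollary~\ref{cor:order}. Applying Lemma~\ref{lem:cross} to each sum:
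\begin{align}
\miss(z)-\miss(\tilde z)\ \geq\ 0+(\tilde m_{k+1}-\tilde m_k)\sum_{i\leq k}(\tilde p_i-p_i)\ \geq\ 0.
\end{align}
The last sum is positive. Since $\tilde z_k>\tilde z_{k+1}$, the factor before it is positive for LRU and LRU-$K$ by Corollary~\ref{cor:order}. \done

\begin{corollary}\label{cor:zipf}
\textbf{The conjecture of Vanichpun and Makowski holds.}
For all $1\leq M<N$, the LRU miss ratio for $z_i=i^{-\alpha}$ is strictly decreasing in $\alpha\in[0,\infty)$.
\end{corollary}

Each ratio $z_k/z_{k+1}=(1+1/k)^\alpha$ is strictly increasing in $\alpha$. \done

The same reasoning covers geometric laws, and Zipf--Mandelbrot laws $(i+b)^{-\alpha}$ as $\alpha$ increases or $b\geq0$ decreases. It also recovers the theorem of \citet{long2026radial}. On the segment $(1-t)/N+tq_i$ towards a sorted distribution $q$, the consecutive ratios are $(b+q_k)/(b+q_{k+1})$ with $b=(1-t)/(Nt)$, and these are non-decreasing in $t$. Finally, the stationary search cost of a move-to-front list exceeds $M$ with probability $\miss(z)$. So widening makes that cost stochastically smaller, and the conjecture of Fill and Holst becomes true when majorization is replaced by widening.

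A small example shows the known failure of majorization. Take LRU with $N=4$, $M=3$ and $z=(L,y,1,1)$. As $L\to\infty$ we have $m_1=O(L^{-3})$ and $m_2\to 2/((y+1)(y+2))$, so
\begin{align}
\sum_i z_im_i\ \longrightarrow\ 1+\frac{2(y-1)}{(y+1)(y+2)}.
\end{align}
The limit is $6/5$ at $y=4$ and $52/45$ at $y=8$. For large $L$, the vector $(L+4,4,1,1)$ thus has a higher miss ratio than $(L,8,1,1)$, although it majorizes it and has lower entropy.

Theorem~\ref{thm:main} does not apply to CLIMB. This policy keeps an ordered list $(i_1,\dots,i_M)$. A hit on $i_l$ with $l>1$ swaps it with $i_{l-1}$, and a miss replaces $i_M$. By detailed balance, the stationary probability of a list is proportional to
\begin{align}
\prod_{l=1}^M z_{i_l}^{\,M+1-l}. \label{eq:climb}
\end{align}
For $M=2$ and $z=(y,1,\epsilon)$ this gives $1-m_3=\epsilon(y^2+1)/(y^2+y)+O(\epsilon^2)$. For small $\epsilon$ this is larger at $y=9$ than at $y=3$, so (d) fails.

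\subsection{Popularity of missed requests}

The misses of one cache are the requests of the next in a hierarchy. Item $i$ makes up the fraction
\begin{align}
p_i^\star \triangleq \frac{p_i\,m_i}{\miss}
\end{align}
of the misses. One expects a cache to absorb skew, in the sense that $p$ majorizes $p^\star$ \citep{vanichpun2004output}. We first give a condition that applies to any distribution.

\begin{theorem}\label{thm:output}
\textbf{LRU narrows all ratios when no item is too popular.}
If $p$ is sorted and $p_1\leq 1/(3M+1)$, then under LRU $p^\star$ is sorted and $p$ widens $p^\star$. In particular $p$ majorizes $p^\star$.
\end{theorem}

Corollary~\ref{cor:order} gives $p^\star_k/p^\star_{k+1}\leq p_k/p_{k+1}$. It remains to prove $p_im_i\geq p_jm_j$ for $i<j$. Take $z=p$ and write $\sigma=p_i+p_j$. Let $\tau$ and $\tau'$ be the $(M-1)$-th and $M$-th smallest ages among the items other than $i$ and $j$, with $\tau=0$ if $M=1$. These exist because $N\geq 1/p_1\geq M+2$. Then $T_i=\min(\max(A_j,\tau),\tau')$. Integrating over $A_j$ in $m_i=\ex[e^{-p_iT_i}]$:
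\begin{align}
m_i=\ex\Big[e^{-p_i\tau}(1-e^{-p_j\tau})+p_j\int_\tau^{\tau'}e^{-\sigma t}\,dt+e^{-\sigma\tau'}\Big].
\end{align}
The same formula holds with $i$ and $j$ exchanged, so
\begin{align}
p_im_i-p_jm_j
&=\ex\Big[p_ie^{-p_i\tau}-p_je^{-p_j\tau}-(p_i-p_j)(e^{-\sigma\tau}-e^{-\sigma\tau'})\Big]\\
&\geq (p_i-p_j)\,\ex\big[1-\sigma\tau-\sigma(\tau'-\tau)\big] \label{eq:lin}\\
&=(p_i-p_j)\big(1-\sigma\,\ex[\tau']\big).
\end{align}
In \eqref{eq:lin} we integrated $\frac{d}{dx}(xe^{-x\tau})\geq 1-2x\tau$ over $[p_j,p_i]$. The time $\tau'$ is a sum of $M$ spacings. Given the earlier ones and the items that ended them, each is exponential with rate at least $1-(M+1)p_1\geq 2Mp_1$. Hence $\ex[\tau']\leq 1/(2p_1)\leq 1/\sigma$. \done

\begin{corollary}\label{cor:threshold}
\textbf{For an LRU cache of size $N^\beta$, the critical Zipf exponent is $1-\beta$.}
Fix $\alpha\geq0$ and $0<\beta<1$, and let $M=N^{\beta+o(1)}$. For all large $N$, the Zipf law $p$ majorizes $p^\star$ if $\alpha<1-\beta$, and does not if $\alpha>1-\beta$.
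\end{corollary}

Since $p_1\leq N^{\alpha-1}$, Theorem~\ref{thm:output} applies whenever $\alpha\leq 1-\log(3M+1)/\log N$. This gives the first claim.

For the second, majorization requires every entry of $p^\star$ to be at least $p_N$. An absent item is not among the last $M$ requests, so $m_1\leq e^{-Mp_1}$. Some item is always absent, so $\miss\geq p_N=p_1N^{-\alpha}$. Using $p_1\geq 1/N$:
\begin{align}
\frac{p^\star_1}{p_N}\leq\frac{p_1e^{-Mp_1}}{p_N^2}\leq N^{2\alpha+1}e^{-Mp_1}.
\end{align}
Also $1/p_1=\sum_i i^{-\alpha}\leq N^{\max(1-\alpha,0)}(1+\log N)$. If $\alpha>1-\beta$, then $Mp_1$ is at least a positive power of $N$, and the bound tends to 0. \done

At small exponents there is an exact answer for every cache size.

\begin{theorem}\label{thm:small}
\textbf{Condition for whether a cache absorbs a small Zipf skew.}
Let $N\geq3$, and set
\begin{align}
\kappa=\frac{N}{N-1}\sum_{l=N-M+1}^{N}\frac1l\quad\text{for LRU},
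\qquad
\kappa=\frac{M(M+1)}{2(N-1)}\quad\text{for CLIMB}.
\end{align}
If $\kappa<N\log N/\log N!$, then $p$ majorizes $p^\star$ for all sufficiently small $\alpha>0$. Otherwise, $p$ fails to majorize $p^\star$ for all sufficiently small $\alpha>0$.
\end{theorem}

Write $\theta_i=\log z_i$. For both policies $m_i$ is a smooth positive function of $\theta$. We first check that
\begin{align}
\frac{\partial\log m_i}{\partial\theta_i}\bigg|_{\theta=0}=-\frac{N-1}{N}\,\kappa. \label{eq:elastic}
\end{align}
For LRU, if all masses other than $z_i$ equal 1, then $m_i=\prod_{l=1}^M\frac{N-l}{N-l+z_i}$, which gives \eqref{eq:elastic}. For CLIMB, let $Z$ be the sum of \eqref{eq:climb} over all lists. Then $m_iZ$ does not depend on $z_i$. Since $Z$ is symmetric and homogeneous of degree $M(M+1)/2$, we have $\partial\log Z/\partial\theta_i=M(M+1)/(2N)$ at $\theta=0$, which again gives \eqref{eq:elastic}.

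Both policies satisfy (a) and (b) of Definition~\ref{def:subst}. Hence at $\theta=0$ the derivatives of $\log m_i$ sum to 0, and each one with respect to $\theta_j$, $j\neq i$, equals $\kappa/N$. Represent the Zipf law by $\theta=\alpha v$, where $v_i=\frac1N\log N!-\log i$, so that $\sum_iv_i=0$. Then $\log m_i=\log(1-M/N)-\alpha\kappa v_i+O(\alpha^2)$, and
\begin{align}
p_i=\frac{1+\alpha v_i}{N}+O(\alpha^2),
\qquad
p^\star_i=\frac{1+\alpha(1-\kappa)v_i}{N}+O(\alpha^2).
\end{align}

Let $P_k=\sum_{i\leq k}v_i$, which is positive for $1\leq k<N$. The $k$ largest entries of $-v$ sum to $P_{N-k}$. The sum of the $k$ largest entries is a Lipschitz function of a vector. So its value for $p$ minus its value for $p^\star$ is $\alpha\Delta_k/N+O(\alpha^2)$, where
\begin{align}
\Delta_k=
\begin{cases}
\kappa P_k & \text{if }\kappa\leq1,\\
P_k-(\kappa-1)P_{N-k} & \text{if }\kappa>1.
\end{cases}
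\end{align}
By Lemma~\ref{lem:zipf}, the minimum of $P_k/P_{N-k}$ is $N\log N/\log N!-1$. Therefore all of $\Delta_1,\dots,\Delta_{N-1}$ are positive if $\kappa<N\log N/\log N!$, and one of them is negative if $\kappa>N\log N/\log N!$.

Equality cannot occur. Since $\kappa$ is rational, it would make a positive integer power of $N!$ equal to an integer power of $N$. But $N!$ is divisible by $N-1\geq2$, which is coprime to $N$. \done

The comparison thus fails at all small positive exponents for LRU with $(M,N)=(5,6)$, and for CLIMB with $(M,N)=(3,4)$. As $N\to\infty$ we have $N\log N/\log N!\to1$. The largest cache that absorbs a small skew therefore has size $(1-1/e+o(1))N$ under LRU and $(1+o(1))\sqrt{2N}$ under CLIMB. A larger cache reverses the order of the popularities so strongly that the most requested item becomes rarer among misses than any item is among requests.

\section{Correlated request case}\label{s:corr}

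Requests for an item often come in bursts. A standard model gives each item an independent stationary request stream \citep{martina2014unified,jiang2018convergence}. Fix a stationary simple point process on the line with intensity 1, which almost surely has infinitely many points in both directions. It need not be a renewal process. Item $i$ is requested along an independent copy of it, sped up by the factor $z_i$. The policy in this section is LRU.

Let $G(x)$ be the Palm probability that the time between two consecutive points exceeds $x$, so that $\int_0^\infty G=1$. We assume that $G$ is positive and continuously differentiable on $(0,\infty)$. Its hazard rate is $h=-G'/G$, and its \emph{generalized failure rate} \citep{lariviere2006note} is
\begin{align}
r(x)\triangleq x\,h(x).
\end{align}
Section~\ref{s:irm} corresponds to $G(x)=e^{-x}$ and $r(x)=x$.

We use two standard facts from Palm theory \citep{baccelli2003elements}. First, at a fixed time the ages are $A_i=Y_i/z_i$, where the $Y_i$ are i.i.d.\ with density $G$. So $A_i$ has density $f_i(t)=z_iG(z_it)$. Second, seen from a request for $i$, the other streams keep their stationary laws and are independent of stream $i$. That request misses exactly when the time since the previous request for $i$ exceeds $T_i$, the $M$-th smallest of the other ages. Its miss probability is therefore
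\begin{align}
m_i=\ex\big[G(z_iT_i)\big], \label{eq:palm}
\end{align}
and the miss ratio is \eqref{eq:miss} with these $m_i$. They need no longer have a constant sum, so the proof of Theorem~\ref{thm:main} does not apply. We compare items in pairs instead.

\begin{corollary}\label{cor:order2}
\textbf{More popular items are missed less often.}
If $z_i\geq z_j$ then $m_i\leq m_j$, strictly if $z_i>z_j$.
\end{corollary}

Equal masses give equal $m_i$ by symmetry, so let $z_i>z_j$. The list of ages defining $T_i$ is that defining $T_j$, with $A_j$ in place of the stochastically smaller $A_i$. Hence $m_i\leq\ex[G(z_iT_j)]\leq m_j$. The last inequality is strict, because $T_j$ has a positive density on $(0,\infty)$, and the non-negative function $G(z_jt)-G(z_it)$ has integral $1/z_j-1/z_i>0$. \done

\begin{corollary}\label{cor:grad}
\textbf{Derivative of the miss ratio along any exponential tilt.}
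Let $z_i(s)=z_i(0)e^{sa_i}$, where $a\in\mathbb{R}^N$. Let $Q_{ij}(t)$ be the probability that exactly $M-1$ items other than $i$ and $j$ have age below $t$. Then $m_i$ and $\miss$ are locally absolutely continuous in $s$, and for almost every $s$:
\begin{align}
-\frac{dm_i}{ds}&=\sum_{j\neq i}(a_i-a_j)\int_0^\infty r(z_it)\,G(z_it)\,f_j(t)\,Q_{ij}(t)\,dt, \label{eq:dm}\\
-\frac{d\miss}{ds}&=\sum_{i<j}(a_i-a_j)\Big(p_ip_j(m_j-m_i)+B_{ij}\Big), \label{eq:dmiss}
\end{align}
where all quantities are evaluated at $z(s)$ and
\begin{align}
B_{ij}=\frac{1}{\sum_l z_l}\int_0^\infty\big(r(z_it)-r(z_jt)\big)f_i(t)f_j(t)\,Q_{ij}(t)\,dt.
\end{align}
\end{corollary}

Fix $Y$, and set $x_j(s)=z_i(s)Y_j/z_j(s)$ for $j\neq i$. Almost surely, any two of these functions agree for at most one $s$. Their $M$-th smallest value is $z_iT_i$, which is therefore continuous in $s$ and equals a single $x_j$ on each of finitely many intervals. Moreover
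\begin{align}
\frac{d}{ds}G(x_j(s))=-(a_i-a_j)\,r(x_j(s))\,G(x_j(s)).
\end{align}
The absolute value of this derivative has integral at most 1 over $s\in\mathbb{R}$, since $G(x_j(s))$ is monotone in $s$. So we may write an increment of $G(z_iT_i)$ as the integral of its derivative and take expectations by Fubini's theorem. The event $T_i=A_j\in dt$ has probability $f_j(t)Q_{ij}(t)\,dt$, which gives \eqref{eq:dm}.

Next, $dp_i/ds=\sum_jp_ip_j(a_i-a_j)$, so
\begin{align}
-\sum_i m_i\frac{dp_i}{ds}=\sum_{i<j}(a_i-a_j)\,p_ip_j\,(m_j-m_i).
\end{align}
Multiply \eqref{eq:dm} by $p_i$, and use $p_iG(z_it)=f_i(t)/\sum_lz_l$. Since $f_if_jQ_{ij}$ is symmetric in $i$ and $j$, the terms $(i,j)$ and $(j,i)$ combine to $(a_i-a_j)B_{ij}$. This gives \eqref{eq:dmiss}. \done

For independent requests and segments from the uniform distribution, a positive sum over pairs for the derivative was found by \citet{long2026radial}.

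\begin{theorem}\label{thm:igfr}
\textbf{Widening ratios lowers the LRU miss ratio whenever $xh(x)$ is non-decreasing.}
If $r$ is non-decreasing, $\tilde z$ widens $z$, and $\tilde p\neq p$, then $\miss(\tilde z)<\miss(z)$. In particular, for all $1\leq M<N$ the miss ratio is strictly decreasing in the Zipf exponent.
\end{theorem}

The miss ratio is unchanged by scaling $z$, so by Corollary~\ref{cor:steps} it suffices to treat an elementary step at $k$ with factor $c$. This is the tilt with $a_i=1$ for $i\leq k$ and $a_i=0$ otherwise, run for $0\leq s\leq\log c$. Only pairs with $i\leq k<j$ contribute to \eqref{eq:dmiss}, and for these $z_i(s)>z_j(s)$ when $s>0$. Then $m_j>m_i$ by Corollary~\ref{cor:order2}, and $B_{ij}\geq0$ because $r$ is non-decreasing. So $d\miss/ds<0$ for almost every $s\in(0,\log c)$. \done

The function $u\mapsto r(e^u)$ is the hazard rate of the logarithm of the inter-request time. It is non-decreasing whenever that logarithm has a log-concave density. Theorem~\ref{thm:igfr} therefore covers gamma, Weibull and log-normal times of every shape, and Pareto (Lomax) times with finite mean. Some condition on $G$ is needed, even for Zipf popularities.

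\begin{theorem}\label{thm:necessary}
\textbf{If $x^2h(x)$ decreases anywhere, raising the Zipf exponent can raise the LRU miss ratio.}
Suppose $r$ is continuously differentiable, and that $r(x)+|xr'(x)|\leq C(1+x)^d$ for constants $C,d\geq0$ with $\int_0^\infty(1+x)^dG(x)\,dx<\infty$. Suppose $(xr(x))'<0$ at some $x_0$, and let $u_0=\int_0^{x_0}G$. Then for all large $N$ and $M=\lfloor u_0N\rfloor$, the miss ratio for $z_i=i^{-\alpha}$ is strictly increasing on an interval $0\leq\alpha\leq\alpha_0(N)$ with $\alpha_0(N)>0$.
\end{theorem}

Fix $M$ and $N$, and apply Corollary~\ref{cor:grad} with $s=\alpha$ and $a_i=-\log i$. For $0\leq\alpha\leq1$ all masses lie in $[1/N,1]$, so
\begin{align}
f_j(t)&\leq G(t/N), \qquad r(z_it)\leq C(1+t)^d,\\
|r(z_it)-r(z_jt)|&\leq\alpha\,|a_i-a_j|\,C(1+t)^d.
\end{align}
These bounds allow dominated convergence in the integrals of Corollary~\ref{cor:grad}. In particular the right sides of \eqref{eq:dm} and \eqref{eq:dmiss} are continuous, so both identities hold for every $\alpha\in[0,1]$.

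Let $F(t)=\int_0^tG$. At $\alpha=0$, each product $f_if_jQ_{ij}$ equals
\begin{align}
\nu(t)=\binom{N-2}{M-1}\,G(t)^2\,F(t)^{M-1}\big(1-F(t)\big)^{N-M-1}.
\end{align}
As $\alpha\to0$, \eqref{eq:dm} and the definition of $B_{ij}$ give
\begin{align}
m_j-m_i&=\alpha N(a_i-a_j)\int_0^\infty r(t)\,\nu(t)\,dt+o(\alpha),\\
B_{ij}&=\frac{\alpha}{N}(a_i-a_j)\int_0^\infty t\,r'(t)\,\nu(t)\,dt+o(\alpha).
\end{align}
Since $p_ip_j\to1/N^2$, substituting in \eqref{eq:dmiss} gives
\begin{align}
-\frac{d\miss}{d\alpha}=\frac{\alpha}{N}\sum_{i<j}(a_i-a_j)^2\int_0^\infty\big(t\,r(t)\big)'\,\nu(t)\,dt+o(\alpha). \label{eq:second}
\end{align}

Define $\chi$ on $(0,1)$ by $\chi(F(t))=G(t)\,(t\,r(t))'$. It is continuous and integrable, and $\chi(u_0)<0$. With the substitution $u=F(t)$, the integral in \eqref{eq:second} becomes $\ex[\chi(U)]/(N-1)$, where $U$ has the $\mathrm{Beta}(M,N-M)$ distribution. For $M=\lfloor u_0N\rfloor$ and $N\to\infty$, the density of $U$ tends to 0 uniformly outside every neighbourhood of $u_0$. Hence $\ex[\chi(U)]\to\chi(u_0)<0$. For each large $N$, \eqref{eq:second} then shows that $d\miss/d\alpha>0$ for all small $\alpha>0$. \done

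Mixtures of two exponentials, a common model for bursts \citep{martina2014unified}, provide examples. They satisfy the regularity assumptions with $d=2$. Take $G(x)=\frac12(e^{-x}+e^{-x/1000})$, up to a change of time unit, which does not affect whether $x^2h(x)$ is monotone. Then $x^2h(x)$ exceeds $0.4$ at $x=3$ and is below $0.2$ at $x=5$. For this traffic and suitable $M$ and $N$, an LRU cache performs worse under a slightly skewed Zipf law than under uniform popularity.

\appendix

\section{Lemmas}

The first lemma is a quantitative form of the classical single-crossing inequality, a version of which is Lemma A.2 of \citet{ji2021properties}.

\begin{lemma}\label{lem:cross}
\textbf{Decreasing weights favour a vector that crosses zero once.}
Let $w_1\geq\dots\geq w_N$ and $1\leq k<N$. Suppose $\sum_ix_i=0$, with $x_i\geq0$ for $i\leq k$ and $x_i\leq0$ for $i>k$. Then $\sum_iw_ix_i\geq(w_k-w_{k+1})\sum_{i\leq k}x_i\geq0$.
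\end{lemma}

We have $w_ix_i\geq w_kx_i$ for $i\leq k$, and $w_ix_i\geq w_{k+1}x_i$ for $i>k$. Sum these inequalities and use $\sum_{i>k}x_i=-\sum_{i\leq k}x_i$. \done

\begin{lemma}\label{lem:zipf}
\textbf{The ratio $P_k/P_{N-k}$ is smallest at $k=N-1$.}
Let $N\geq3$ and $P_k=\frac kN\log N!-\log k!$. Then $P_k>0$ for $1\leq k<N$, and
\begin{align}
\min_{1\leq k<N}\frac{P_k}{P_{N-k}}=\frac{P_{N-1}}{P_1}=\frac{N\log N}{\log N!}-1.
\end{align}
\end{lemma}

Extend $P$ to $[0,N]$ by $P(x)=\frac xN\log N!-\log\Gamma(x+1)$. Then $P(0)=P(N)=0$, and
\begin{align}
P''(x)=-\sum_{n\geq1}\frac{1}{(x+n)^2}<0,
\qquad
P'''(x)=\sum_{n\geq1}\frac{2}{(x+n)^3}>0.
\end{align}
Strict concavity gives $P_k>0$. Let $D_k=P_k/(k(N-k))$. In terms of divided differences, $D_k=-P[0,k,N]$. For $1\leq k\leq N-2$, the mean value theorem for divided differences gives some $\xi\in(0,N)$ with
\begin{align}
D_k-D_{k+1}=P[0,k,k+1,N]=P'''(\xi)/6>0.
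\end{align}
Hence $P_k/P_{N-k}=D_k/D_{N-k}\geq D_{N-1}/D_1=P_{N-1}/P_1$. Finally, $P_1=\frac1N\log N!$ and $P_{N-1}=\log N-\frac1N\log N!$. \done

\end{document}
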